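\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{defnstar}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\pv}{\mathrm{pv}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\Conf}{Conf}
\DeclareMathOperator{\conf}{conf}

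\begin{document}

\title[Paley--Wiener spaces and Hua--Pickrell measures]{Weighted Paley--Wiener spaces and the ergodic decomposition of Hua--Pickrell measures with a real parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Qiu's theorem on the ergodic decomposition of the finite and infinite Hua--Pickrell measures with real parameter $s$. The ergodic components have no Gaussian factor, their parameter $\gamma_1$ is the principal value sum of the asymptotic eigenvalues, and these eigenvalues are distributed according to a determinantal measure, which is infinite when $s\le-\frac12$. All real $s$ are treated together, by conditioning on a bound for the spectrum. The analysis rests on one elementary inequality for band-limited functions, and the limit is described by a weighted Paley--Wiener space. The same inequality gives the absence of Gaussian factors for complex $s$ with $\Re s>-\frac12$.
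\end{abstract}

\maketitle

\section{Introduction: objects and results}

\subsection{Main objects}
Borodin and Olshanski \cite{BO} found the distribution of the asymptotic eigenvalues under the Hua--Pickrell probability measures. They left two further parameters of the ergodic components undetermined in general, and they asked for the decomposition of the infinite Hua--Pickrell measures. Qiu \cite{Qiu} settled both questions for a real parameter. The purpose of this paper is to prove his theorem by a short and direct argument. We begin with the definitions and the background results that we use.

\subsubsection{Hua--Pickrell measures}
Let $H$ be the space of infinite Hermitian matrices, on which $U(\infty)=\bigcup_N U(N)$ acts by conjugation. Write $X_N$ for the upper left $N\times N$ corner of $X\in H$. For $s\in\C$, the Hua--Pickrell measure $m^{(s)}$ of \cite{BO} is the invariant measure on $H$ whose image under $X\mapsto X_N$ is, for all large $N$, a positive multiple of
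\begin{equation}\label{HP}
\det\big((1+iX_N)^{-s-N}\big)\det\big((1-iX_N)^{-\bar s-N}\big)\,dX_N .
\end{equation}
It is normalized to be a probability measure if $\Re s>-\frac12$. Otherwise it is infinite, $\sigma$-finite, and defined up to a constant factor.

Let $\X_N$ be the spectrum of $X_N/N$, with multiplicities. By Weyl's integration formula, its density is proportional to
\begin{equation}\label{radial}
\prod_{j<k}(x_j-x_k)^2\prod_{j=1}^N w(x_j),\qquad w(x)=(1+N^2x^2)^{-\Re s-N}e^{2\Im s\,\arctan(Nx)}.
\end{equation}

\subsubsection{Ergodic measures and the spectral measure}
Let $\Omega$ be the set of $\omega=(\alpha^+,\alpha^-,\gamma_1,\delta)$, where $\alpha^\pm=(\alpha_1^\pm\ge\alpha_2^\pm\ge\dots\ge0)$, the numbers $\gamma_1,\delta$ are real, and
\[
\gamma_2:=\delta-\sum_i(\alpha_i^+)^2-\sum_i(\alpha_i^-)^2\ge0 .
\]
Let $a^\pm_{i,N}$ be the $i$-th largest positive eigenvalue of $\pm X_N/N$, or $0$ if there is none. By the theorem of Pickrell and Olshanski--Vershik \cite{Pickrell,OV}, in the form of \cite[\S\S4--5]{BO}, the ergodic invariant probability measures $\eta_\omega$ on $H$ are parametrized by $\omega\in\Omega$ in such a way that, $\eta_\omega$-almost surely,
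\begin{equation}\label{regular}
a^\pm_{i,N}\to\alpha_i^\pm\quad(i\ge1),\qquad \sum_{x\in\X_N}x\to\gamma_1,\qquad \sum_{x\in\X_N}x^2\to\delta .
\end{equation}
The number $\gamma_2$ is the parameter of the Gaussian factor of $\eta_\omega$.

The \emph{spectral measure} $\M^{(s)}$ is the unique $\sigma$-finite measure on $\Omega$ such that $m^{(s)}=\int\eta_\omega\,\M^{(s)}(d\omega)$. It exists for every $s$ by \cite[Corollary 2]{Buf-fin}. Thus the limits \eqref{regular} exist for $m^{(s)}$-almost every $X$, they define a point $\omega(X)\in\Omega$, and $\M^{(s)}$ is the image of $m^{(s)}$ under $X\mapsto\omega(X)$.

\subsubsection{The forgetting map}
Let $\Conf(\R^*)$ be the space of locally finite configurations in $\R^*=\R\setminus\{0\}$. The nonzero numbers among the $\alpha_i^+$ and $-\alpha_i^-$ form a configuration $\X=\conf(\omega)$. Put
\[
S(\varepsilon)=\sum_{x\in\X,\ |x|>\varepsilon}x,\qquad
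\Omega_{\pv}=\Big\{\omega:\ \text{all }\alpha_i^\pm>0,\quad\gamma_2=0,\quad\gamma_1=\lim_{\varepsilon\to0}S(\varepsilon)\Big\}.
\]
The map $\conf$ is injective on $\Omega_\pv$, with a Borel inverse. The statements in \cite{Qiu} use two sets $\Omega_0$ and $\Omega_0'$, in which the limit of $S(\varepsilon)$ is replaced, respectively, by
\[
\lim_{n\to\infty}S(n^{-2})\qquad\text{and}\qquad\lim_{n\to\infty}2n^2\int_{1/(2n^2)}^{1/n^2}S(\varepsilon)\,d\varepsilon .
\]
(The last average is the sum with the piecewise linear cutoff $\phi_n$ used there.) Clearly $\Omega_\pv\subset\Omega_0\cap\Omega_0'$.

\subsubsection{Finite and infinite determinantal measures}
Let $L\subset L^2(\R)$ be a closed subspace whose orthogonal projection $\Pi$ is locally of trace class on $\R^*$. By the Macchi--Soshnikov theorem \cite{Sosh}, there is a probability measure $\PP_L$ on $\Conf(\R^*)$ with correlation functions $\det[\Pi(x_i,x_j)]$. For Borel functions $0\le\phi\le1$ with compact support in $\R^*$,
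\begin{equation}\label{gen}
\E\prod_{x\in\X}(1-\phi(x))=\det(1-\Pi\phi\Pi)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int\det[\Pi(x_i,x_j)]_{i,j=1}^n\prod_{i=1}^n\phi(x_i)\,dx_i .
\end{equation}
These expectations, for continuous $\phi$, determine the measure. Multiplying $L$ by a function of modulus one does not change $\PP_L$. If $h$ is real and bounded, and either $h$ has compact support in $\R^*$ or $\Pi$ has finite rank, then
\begin{equation}\label{var}
\Var\sum_{x\in\X}h(x)=\tr(\Pi h^2\Pi)-\tr\big((\Pi h\Pi)^2\big)\le\E\sum_{x\in\X}h(x)^2 .
\end{equation}

Write $I_R=(-R,R)\setminus\{0\}$. Call a Borel set $E$ \emph{admissible} if $I_\varepsilon\subset E\subset I_R$ for some $0<\varepsilon<R<\infty$.

\begin{defnstar}
Let $\HH$ be a vector space of functions on $\R^*$. A measure on $\Conf(\R^*)$ is denoted by $\B(\HH)$ if it is carried by bounded configurations and, for every admissible $E$:
\begin{itemize}
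\item[(a)] $\one_E\HH$ is a closed subspace of $L^2(\R)$ with a locally trace class projection;
\item[(b)] the set $\{\X\subset E\}$ has finite positive measure, and the normalized restriction of the measure to this set is $\PP_{\one_E\HH}$.
\end{itemize}
\end{defnstar}

The sets $E=I_R$ already determine such a measure up to a constant factor. It is Bufetov's infinite determinantal measure $\B(\HH,I_1)$ \cite{Buf-inf}, which is characterized by the same requirements for the admissible sets containing $I_1$. We shall not need a general existence theorem.

\subsubsection{The limit spaces}
For $s\in\R$ put
\[
\HH_{s,N}=\big\{\sgn(x)^N\,p(x)\,(1+N^2x^2)^{-(s+N)/2}:\ p\in\C[x],\ \deg p<N\big\}.
\]
If $s>-\frac12$, this is a subspace of $L^2(\R)$. By \cite[Theorem 2.1]{BO}, the kernel of its projection then converges pointwise, as $N\to\infty$, to
\[
K^{(s,\infty)}(x,y)=\frac{F_s(x)G_s(y)-F_s(y)G_s(x)}{x-y},
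\]
where
\[
F_s(x)=\frac{J_{s-1/2}(1/|x|)}{2\sqrt{|x|}},\qquad G_s(x)=\sgn(x)\frac{J_{s+1/2}(1/|x|)}{\sqrt{|x|}} .
\]
Let $L^{(s)}$ be the range of the operator $K^{(s,\infty)}$. For arbitrary real $s$, let $n_s\ge0$ be the least integer such that $s'=s+n_s>-\frac12$. The space and the measure considered in \cite{Qiu} are
\[
H^{(s)}=L^{(s')}+\spann\{x^kG_{s'}(x):1\le k\le n_s\},\qquad \B^{(s)}=\B(H^{(s)}).
\]

We shall work with a description that is the same for all real $s$. Let $\PW_s$ be the space of functions $f$ with
\[
\int_\R|f(t)|^2(1+|t|)^{2s}\,dt<\infty
\]
whose Fourier transform, as a tempered distribution, is supported in $[-1,1]$. It is closed in this weighted $L^2$ space. By the Paley--Wiener--Schwartz theorem, the support condition means that $f$ is entire, of exponential type at most $1$, and of polynomial growth on $\R$; the same is then true of its derivatives. Set
\[
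\HH_s=\big\{x^{-1}|x|^{-s}f(1/x):\ f\in\PW_s\big\}.
\]

\subsection{Statement of the main results}

\subsubsection{Finite Hua--Pickrell measures}

\begin{thm}[Qiu]\label{thm-gauss}
Let $s\in\C$ and $\Re s>-\frac12$. Then $\gamma_2=0$ holds $\M^{(s)}$-almost surely.
\end{thm}

\subsubsection{Finite and infinite measures with a real parameter}

\begin{thm}\label{thm-space}
For real $s>-\frac12$, the kernel $K^{(s,\infty)}$ is that of the orthogonal projection onto $\HH_s$. For every real $s$ we have $H^{(s)}=\sgn(x)^{n_s}\HH_s$.
\end{thm}

This contains the projection property of $K^{(s,\infty)}$ and the real analyticity of the elements of $L^{(s)}$, both proved in \cite{Qiu}. The next statement is the main theorem of that paper, with the slightly smaller set $\Omega_\pv$ in place of $\Omega_0$ and $\Omega_0'$.

\begin{thm}\label{thm-main}
Let $s\in\R$. Then:
\begin{itemize}
\item[(1)] $\M^{(s)}(\Omega\setminus\Omega_\pv)=0$;
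\item[(2)] the measure $\B^{(s)}$ exists and, with a suitable choice of its constant factor, $\conf$ is an isomorphism of measure spaces
\[
(\Omega,\M^{(s)})\xrightarrow{\ \simeq\ }(\Conf(\R^*),\B^{(s)}).
\]
If $s>-\frac12$, then $\conf_*\M^{(s)}$ is the determinantal probability measure with kernel $K^{(s,\infty)}$.
\end{itemize}
\end{thm}

As in \cite{Qiu}, the proof uses the symmetry $x\mapsto-x$, and we do not claim Theorem \ref{thm-main} for non-real $s$.

\subsubsection{The method and earlier work}
The proof in \cite{Qiu}, which is the only earlier proof of the full theorem known to us, starts with the finite case and Golinskii's estimates for orthogonal polynomials on the circle. It then studies the limit kernel by separate arguments. The infinite case is reached through Bufetov's convergence theory for finite-rank perturbations and multiplicative functionals \cite{Buf-inf}, followed by tightness on $\Omega$ and Skorokhod's representation.

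Here we condition $m^{(s)}$ on $\|X_N\|<RN$. For every real $s$ this gives an ordinary orthogonal polynomial ensemble. One inequality (Lemma \ref{lem-key}) yields both a uniform bound for its kernel and the limit of that kernel. A second moment bound for the matrix entries (Lemma \ref{lem-mass}) shows that the conditioned measures converge in total variation on $H$ itself. The parameters $\gamma_1,\gamma_2$ are then found by Fatou's lemma. No result of \cite{Qiu} or \cite{Buf-inf} is used, and Bessel functions serve only to match $\HH_s$ with $H^{(s)}$.

Several ideas are borrowed. The reduction of $\gamma_2=0$ to an estimate near the origin is from \cite[Proposition 7.1]{BO}. The treatment of $\gamma_1$ by symmetry, a variance bound and summation along $n^{-2}$ is Qiu's, as are the comparison of weights for complex $s$ and the use of analyticity for uniqueness. The conditioning computation in \S\ref{sec-concl} is standard and underlies \cite{Buf-inf}. Lemma \ref{lem-mass} uses, in quantitative form, the fact that bounds on the two traces in \eqref{regular} make orbital measures tight \cite{OV}, \cite[Proposition 2]{Buf-fin}.

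On the analytic side, Lemma \ref{lem-key} is an inequality of Plancherel--P\'olya type, and approximation by periodization is a classical device associated with Levitan. Identifying limits of Christoffel--Darboux kernels through normal families and functions of exponential type is Lubinsky's method \cite{Lub}, applied to power singularities by Danka \cite{Danka}. For $\Re s>-\frac12$, Bufetov \cite{Buf-palm} and Gorbunov \cite{Gor} describe the range of the limit kernel by entire functions, with the step from $s$ to $s+1$ imposing a zero at the origin. Theirs are the results closest to Theorem \ref{thm-space}.

\section{The truncated radial parts and their scaling limit}

In this section $s$ is real, and $C$ denotes constants depending only on $s$. The value $R=\infty$, for which $I_R=\R^*$, is allowed if and only if $s>-\frac12$. Let $\Pi_{N,R}$ be the kernel of the orthogonal projection onto $\one_{I_R}\HH_{s,N}$. By the usual formula for orthogonal polynomial ensembles, it is the correlation kernel of the density \eqref{radial}, restricted to $(I_R)^N$ and normalized.

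\begin{prop}\label{prop-kernel}
There is $R_0=R_0(s)<\infty$ such that the following holds for $R\ge R_0$.
\begin{itemize}
\item[(1)] For all $N\ge1$ and $x\in\R^*$,
\begin{equation}\label{density}
\Pi_{N,R}(x,x)\le C\,x^{-2}(1+|x|)^{-2s}.
\end{equation}
\item[(2)] The space $\one_{I_R}\HH_s$ is a closed subspace of $L^2(\R)$. Its projection has a kernel $\Pi_R$, continuous on $I_R\times I_R$, and $\Pi_{N,R}\to\Pi_R$ pointwise.
\end{itemize}
In particular, $\Pi_R$ satisfies \eqref{density} and is locally of trace class on $\R^*$.
\end{prop}

\subsection{Change of variables}
Put
\[
x=\frac1N\cot\frac tN,\qquad t\in\Lambda_N=\Big(-\frac{\pi N}2,\frac{\pi N}2\Big),\qquad \sigma_N(t)=N\sin\frac tN .
\]
Then $|\sigma_N(t)|=(x^2+N^{-2})^{-1/2}$ and $|dx|=dt/\sigma_N(t)^2$. On $\Lambda_N$ we have $\frac2\pi|t|\le|\sigma_N(t)|\le|t|$. The set $I_R$ corresponds to
\[
D_N=\{t\in\Lambda_N:|t|>r_N\},\qquad r_N=N\arctan\frac1{NR}\ \nearrow\ \frac1R .
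\]
The functions $\sin^{N-1}(t/N)\,p(x)$ with $\deg p<N$ are the homogeneous polynomials of degree $N-1$ in $\cos(t/N)$ and $\sin(t/N)$. They form the space
\[
\T_N=\spann\{e^{ikt/N}:\ k=-N+1,\,-N+3,\dots,N-1\}.
\]
We include $N=\infty$ by setting
\[
x=1/t,\quad\Lambda_\infty=\R,\quad\sigma_\infty(t)=t,\quad r_\infty=1/R,\quad\T_\infty=\PW_s,\quad\HH_{s,\infty}=\HH_s .
\]
For every $N\le\infty$, the formula $h(x)=\sigma_N(t)|\sigma_N(t)|^sf(t)$ now defines a bijection $f\mapsto h$ from $\T_N$ onto $\HH_{s,N}$, and
\begin{equation}\label{isometry}
\int_{I_R}|h|^2\,dx=\langle f,f\rangle_N,\qquad\text{where}\quad\langle f,g\rangle_N=\int_{D_N}f\,\bar g\,|\sigma_N|^{2s}\,dt .
\end{equation}

\subsection{An inequality for band-limited functions}
Let $W_N=(1+|\sigma_N|)^{2s}$, a function on the whole line.

\begin{lem}\label{lem-key}
There is $a=a(s)>0$ such that, for $1\le N\le\infty$ and $f\in\T_N$,
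\[
\sup_\R\big(|f|^2+|f'|^2\big)W_N+\int_{\Lambda_N}|f|^2W_N\,dt\ \le\ C\int_{\Lambda_N\setminus[-a,a]}|f|^2|\sigma_N|^{2s}\,dt .
\]
\end{lem}

\begin{proof}
Fix a Schwartz function $\psi$ whose Fourier transform $\widehat\psi(\xi)=\int\psi(t)e^{-i\xi t}dt$ equals $1$ on $[-2,2]$. Since $\widehat f$ is supported in $[-1,1]$, we have $f=f*\psi$ and $f'=f*\psi'$. Since $\sigma_N$ is $1$-Lipschitz, $W_N(t)\le(1+|t-u|)^{2|s|}W_N(u)$. Put $\Psi(v)=(|\psi(v)|+|\psi'(v)|)(1+|v|)^{2|s|}$. The Cauchy--Schwarz inequality gives
\[
\big(|f(t)|^2+|f'(t)|^2\big)W_N(t)\le C\int_\R\Psi(t-u)|f(u)|^2W_N(u)\,du\le C_1\int_{\Lambda_N}|f|^2W_N\,du
\]
with $C_1=C_1(s)$. For $N=\infty$, the last step holds because $\Psi$ is bounded. For finite $N$, it holds because $|f|^2W_N$ has period $\pi N$ and $\sum_{l\in\Z}\Psi(v+\pi Nl)$ is bounded uniformly in $v$ and $N$.

Take $a=1/(4C_1)$. By the inequality just proved, the interval $[-a,a]$ contributes at most half of the finite integral $\int_{\Lambda_N}|f|^2W_N$. On the rest of $\Lambda_N$ we have $|\sigma_N|\ge2a/\pi$, and hence $W_N\le C|\sigma_N|^{2s}$.
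\end{proof}

\subsection{Proof of Proposition \ref{prop-kernel}}
Let $R\ge R_0=1/a$. Then $D_N\supset\Lambda_N\setminus[-a,a]$, so the right side in Lemma \ref{lem-key} is at most $C\langle f,f\rangle_N$.

For $N=\infty$, the lemma shows that $\langle f,f\rangle_\infty$ is comparable to $\int|f|^2W_\infty$ on $\PW_s$, with constants depending on $R$. For the upper bound on $\langle f,f\rangle_\infty$, use the pointwise estimate on $D_\infty\cap[-a,a]$, where $|t|^{2s}$ is integrable by our convention on $R$.

Thus every $(\T_N,\langle\cdot,\cdot\rangle_N)$, $N\le\infty$, is a Hilbert space with a reproducing kernel $k_N(t,u)$, $t,u\in\R$. By \eqref{isometry}, the space $\one_{I_R}\HH_{s,N}$ is closed in $L^2(\R)$, and its projection has the kernel
\begin{equation}\label{two-kernels}
\Pi_{N,R}(x,y)=\sigma_N(t)\sigma_N(u)\,|\sigma_N(t)\sigma_N(u)|^s\,k_N(t,u),\qquad x,y\in I_R,
\end{equation}
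where $t,u$ correspond to $x,y$. We set $\Pi_R=\Pi_{\infty,R}$.

\smallskip
\emph{Step 1: the bound.} Apply Lemma \ref{lem-key} to $k_N(\cdot,u)$, whose squared norm is $k_N(u,u)$. Evaluation at $t=u$ gives $k_N(u,u)\le C/W_N(u)$. Evaluation at a general $t$ then gives
\begin{equation}\label{k-bound}
|k_N(t,u)|+|\partial_tk_N(t,u)|\le\frac{C}{\sqrt{W_N(t)W_N(u)}}\le C(1+|t|)^{|s|}(1+|u|)^{|s|}.
\end{equation}
In particular,
\[
\Pi_{N,R}(x,x)\le C\,\sigma_N(t)^2\big(1+1/|\sigma_N(t)|\big)^{-2s}.
\]
Since $|x|\le1/|\sigma_N(t)|\le|x|+1$, this proves \eqref{density}.

\smallskip
\emph{Step 2: the limit.} By \eqref{two-kernels}, it suffices to show that $k_N\to k_\infty$ locally uniformly on $\R^2$. By \eqref{k-bound} and Hermitian symmetry, the $k_N$ are locally bounded and equicontinuous. So it is enough to prove that every subsequential limit $k$ equals $k_\infty$.

Fix $u$. By \eqref{k-bound}, the convergence $k_N(\cdot,u)\to k(\cdot,u)$ along the subsequence also holds for tempered distributions. Hence the Fourier transform of $k(\cdot,u)$ is supported in $[-1,1]$. Fatou's lemma gives $\int_{D_\infty}|k(t,u)|^2|t|^{2s}dt\le k(u,u)$. Therefore $k(\cdot,u)\in\PW_s$.

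Let $f\in\PW_s$ be a Schwartz function. By Poisson summation,
\[
f_N(t):=\sum_{l\in\Z}(-1)^{l(N-1)}f(t+\pi Nl)=\frac1{\pi N}\sum_{j\in N-1+2\Z}\widehat f(j/N)\,e^{ijt/N},
\]
so $f_N\in\T_N$. The first series shows that $f_N\to f$ pointwise and that, for every $q$, we have $|f_N(t)|\le C_{f,q}(1+|t|)^{-q}$ on $\Lambda_N$. Consider the identity
\[
f_N(u)=\int_{D_N}f_N(t)\,\overline{k_N(t,u)}\,|\sigma_N(t)|^{2s}\,dt .
\]
Its integrand is dominated by a multiple of $\one_{\{|t|>r_1\}}|t|^{2s}(1+|t|)^{|s|-q}$, which is integrable for large $q$. In the limit we obtain
\begin{equation}\label{reproduce}
f(u)=\langle f,k(\cdot,u)\rangle_\infty .
\end{equation}

Finally, Schwartz functions are dense in $\PW_s$. Indeed, fix a Schwartz function $\chi\in\PW_s$ with $\chi(0)=1$. For $f\in\PW_s$ and $0<\varepsilon<1$, the function $f((1-\varepsilon)t)\chi(\varepsilon t)$ is Schwartz and has Fourier transform supported in $[-1,1]$. It tends to $f$ in $L^2(W_\infty dt)$ as $\varepsilon\to0$, because dilations act strongly continuously on that space and $\chi(\varepsilon t)\to1$ boundedly. So \eqref{reproduce} holds for all $f\in\PW_s$, and $k=k_\infty$. \qed

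\subsection{Proof of Theorem \ref{thm-space}}
For $s>-\frac12$, the kernel $K^{(s,\infty)}$ is the limit of $\Pi_{N,\infty}$. The first assertion is therefore Proposition \ref{prop-kernel}(2) with $R=\infty$.

Let $s$ be any real number and $n=n_s$. With $t=1/x$ we have $G_{s'}(x)=t|t|^{s'}g(t)$, where, by Poisson's integral for the Bessel function,
\[
g(t)=|t|^{-s'-1/2}J_{s'+1/2}(|t|)=c\int_{-1}^1e^{it\xi}(1-\xi^2)^{s'}d\xi,\qquad c>0 .
\]
Thus $g(0)\ne0$, and $\widehat g$ is supported in $[-1,1]$. Also $g(t)=O(|t|^{-s'-1})$ at infinity, so $t^jg\in\PW_s$ for $0\le j<n$.

Given $f\in\PW_s$, choose a polynomial $p$ of degree less than $n$ such that $f-pg$ vanishes to order $n$ at $0$. Then $(f-pg)/t^n\in\PW_{s'}$. Since also $t^n\PW_{s'}\subset\PW_s$, we get
\[
\PW_s=t^n\,\PW_{s'}+\spann\{t^jg:0\le j<n\}.
\]
Multiplying by $\sgn(t)^n\,t|t|^s=t^{-n}\cdot t|t|^{s'}$ gives $\sgn(x)^n\HH_s=H^{(s)}$. \qed

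\section{Finite and infinite Hua--Pickrell measures}

\subsection{Approximation by corners}
We regard $\X$, $\gamma_1$, $\gamma_2$ and $S(\varepsilon)$ as functions of $X$, defined $m^{(s)}$-almost everywhere. The numbers $a^\pm_{i,N}$ decrease in $i$, and $\alpha_i^\pm\to0$. So, for fixed $X$ and $\varepsilon$, only boundedly many points of $\X_N$ lie outside $[-\varepsilon,\varepsilon]$. It follows from \eqref{regular} that $\X_N\to\X$ vaguely on $\R^*$, that
\[
\|X_N\|/N\to\rho:=\max(\alpha_1^+,\alpha_1^-),
\]
and that, whenever $\pm\varepsilon\notin\X$,
\begin{equation}\label{small}
\lim_{N\to\infty}\sum_{x\in\X_N,\,|x|\le\varepsilon}x=\gamma_1-S(\varepsilon),\qquad
\liminf_{N\to\infty}\sum_{x\in\X_N,\,|x|\le\varepsilon}x^2\ge\gamma_2 .
\end{equation}
By monotonicity in $\varepsilon$, the inequality in \eqref{small} holds for every $\varepsilon>0$.

\begin{proof}[Proof of Theorem \ref{thm-gauss}]
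The first correlation function of \eqref{radial} is
\[
w(x)\sup_{p\ne0,\ \deg p<N}\frac{|p(x)|^2}{\int|p|^2w}.
\]
Replacing $s$ by $\Re s$ changes $w$ by a factor between $e^{-\pi|\Im s|}$ and $e^{\pi|\Im s|}$. By \eqref{density} with $R=\infty$, the correlation function is therefore at most $Cx^{-2}$ for $|x|\le1$. Fatou's lemma and \eqref{small} give $\int\gamma_2\,dm^{(s)}\le2C\varepsilon$ for all $0<\varepsilon\le1$.
\end{proof}

\subsection{Conditioning on a bound for the spectrum}
From now on $s$ is real and $m=m^{(s)}$. Call $R\in[R_0,\infty)$ \emph{good} if $m(\rho=R)=0$ and $m(\rho<R)>0$. As $m$ is nonzero and $\sigma$-finite, there are arbitrarily large good $R$. Fix one, and let constants depend on $s$ and $R$. Put
\[
A_N=\{\|X_N\|<RN\},\qquad A=\{\rho<R\}.
\]
Then $\one_{A_N}\to\one_A$ almost everywhere. For large $N$, formula \eqref{HP} shows that $0<m(A_N)<\infty$. Let $P_N=m(\,\cdot\mid A_N)$, with expectation $\E_N$.

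Under $P_N$, the configuration $\X_N$ is determinantal with kernel $\Pi_{N,R}$. Its law is invariant under $x\mapsto-x$, so sums of odd functions have mean zero. Hence \eqref{var} and \eqref{density} give, for every $\varepsilon>0$,
\begin{equation}\label{moments}
\E_N\Big(\sum_{x\in\X_N,\,|x|\le\varepsilon}x\Big)^2\le\E_N\sum_{x\in\X_N,\,|x|\le\varepsilon}x^2\le C\varepsilon .
\end{equation}
Since $m$ may be infinite, we must check that the sets $A_N$ lose no mass in the limit.

\begin{lem}\label{lem-mass}
We have $m(A)<\infty$ and $m(A_N\triangle A)\to0$. Consequently, $P_N$ converges to $P=m(\,\cdot\mid A)$ in total variation.
\end{lem}

\begin{proof}
Fix a corner size $k$ for which \eqref{HP} holds. The sets $B_\tau=\{\tr X_k^2\le\tau\}$ then have finite measure.

The coordinates of a uniform random unit vector $z\in\C^N$ satisfy $\E|z_i|^2|z_j|^2=(1+\delta_{ij})/(N(N+1))$. Since $P_N$ is $U(N)$-invariant, for every fixed unit vector $v\in\C^N$ we get
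\[
\E_N\langle X_Nv,v\rangle^2=\E_N\frac{(\tr X_N)^2+\tr X_N^2}{N(N+1)}\le C,
\]
by \eqref{moments} with $\varepsilon=R$. Polarization bounds the second moment of each entry of $X_N$. So $\E_N\tr X_k^2\le C_2$, with $C_2$ independent of $N$, and Markov's inequality gives
\[
m(A_N\setminus B_\tau)\le\frac{C_2}{\tau}\,m(A_N).
\]
Taking $\tau=2C_2$ yields $m(A_N)\le2m(B_{2C_2})$. Therefore $m(A_N\setminus B_\tau)\le C/\tau$ for all $\tau$, and Fatou's lemma gives $m(A\setminus B_\tau)\le C/\tau$. In particular $m(A)<\infty$. On $B_\tau$ dominated convergence applies, so $\limsup_N m(A_N\triangle A)\le2C/\tau$. Let $\tau\to\infty$.
\end{proof}

\begin{prop}\label{prop-law}
Under $P$, the configuration $\X$ has law $\PP_{\one_{I_R}\HH_s}$. If $s>-\frac12$, its law under $m$ is $\PP_{\HH_s}$.
\end{prop}

\begin{proof}
Let $0\le\phi\le1$ be continuous with compact support in $\R^*$. By Lemma \ref{lem-mass} and the almost everywhere convergence $\X_N\to\X$,
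\[
\E_N\prod_{x\in\X_N}(1-\phi(x))\longrightarrow\E_P\prod_{x\in\X}(1-\phi(x)).
\]
The left side is the series \eqref{gen} for $\Pi_{N,R}$. Hadamard's inequality gives $0\le\det[\Pi_{N,R}(x_i,x_j)]\le\prod_i\Pi_{N,R}(x_i,x_i)$. By Proposition \ref{prop-kernel} and dominated convergence, the series tends to the one for $\Pi_R$. When $s>-\frac12$, the same argument applies with $R=\infty$ and $P_N=P=m$.
\end{proof}

\subsection{The parameters \texorpdfstring{$\gamma_1$ and $\gamma_2$}{gamma1 and gamma2}}

\begin{proof}[Proof of Theorem \ref{thm-main}(1)]
The sets $A$ exhaust $H$, up to a null set, along a sequence of good $R\to\infty$. So it suffices to show that $\omega(X)\in\Omega_\pv$ holds $P$-almost surely.

For fixed $\varepsilon$, Proposition \ref{prop-law} shows that $\pm\varepsilon\notin\X$ almost surely. Apply Fatou's lemma with respect to $m$, using \eqref{small}, \eqref{moments} and $m(A_N)\to m(A)$. We obtain
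\begin{equation}\label{fatou}
\E_P\big[(\gamma_1-S(\varepsilon))^2+\gamma_2\big]\le C\varepsilon .
\end{equation}
Hence $\gamma_2=0$ almost surely.

Let $\nu_n$ be the number of points of $\X$ with $(n+1)^{-2}<|x|\le n^{-2}$. By \eqref{density}, $\E_P\nu_n\le Cn$, and then $\E_P\nu_n^2\le Cn^2$ by \eqref{var}. Together with \eqref{fatou}, this gives
\[
\E_P\sum_{n\ge1}\Big[\big(\gamma_1-S(n^{-2})\big)^2+\big(\nu_n/n^2\big)^2\Big]<\infty .
\]
So the terms of this series tend to zero almost surely. For $(n+1)^{-2}\le\varepsilon\le n^{-2}$ we have $|S(\varepsilon)-S(n^{-2})|\le\nu_n/n^2$. Therefore $S(\varepsilon)\to\gamma_1$ as $\varepsilon\to0$.

Finally, $\Pi_R(x,x)$ is even, and its integral is $\dim\PW_s=\infty$. Thus the mean number of points in $(\varepsilon,R)$ tends to infinity as $\varepsilon\to0$, while by \eqref{var} the variance is at most the mean. By Chebyshev's inequality, $\X$ has infinitely many positive points almost surely. The same holds for negative points, so all $\alpha_i^\pm$ are positive.
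\end{proof}

\subsection{Conclusion}\label{sec-concl}

\begin{proof}[Proof of Theorem \ref{thm-main}(2)]
We check that $\conf_*\M^{(s)}$ satisfies the definition of $\B(\HH_s)$. It is carried by bounded configurations. Let $E$ be admissible, and choose a good $R$ with $E\subset I_R$. The set $G=I_R\setminus E$ is relatively compact in $\R^*$. On $L=\one_{I_R}\HH_s$ consider the operators
\[
T:L\to L^2(\R),\quad Th=\one_Eh,\qquad Q=T^*T=1-\Pi_R\one_G\Pi_R .
\]
An entire function that vanishes for all large real $t$ is zero, so $T$ is injective. The operator $Q$ is thus positive and injective, and $1-Q$ is of trace class. Hence $Q$ is invertible and $\det Q>0$.

It follows that $U=TQ^{-1/2}$ is an isometry of $L$ onto $\one_E\HH_s$. This space is therefore closed. Its projection $\Pi^E=UU^*$ satisfies $\Pi^E\le\|Q^{-1}\|\,\one_E\Pi_R\one_E$, so it is locally of trace class. This is condition (a).

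For $\phi$ as in \eqref{gen}, apply Proposition \ref{prop-law} and \eqref{gen} to the function $\one_G+\phi\one_E$:
\begin{align*}
\E_P\Big[\one_{\{\X\subset E\}}\prod_{x\in\X}(1-\phi(x))\Big]
&=\det\big(T^*(1-\phi)T\big)=\det Q\cdot\det(1-U^*\phi U)\\
&=\det Q\cdot\det(1-\Pi^E\phi\,\Pi^E).
\end{align*}
The event $\{\X\subset E\}$ is contained in $A$. Taking $\phi=0$, we see that its $m$-measure is $m(A)\det Q\in(0,\infty)$. Taking general $\phi$, we see that the law of $\X$ conditioned on this event is $\PP_{\one_E\HH_s}$. This is condition (b).

Thus $\conf_*\M^{(s)}=\B(\HH_s)$. By Theorem \ref{thm-space}, the spaces $\HH_s$ and $H^{(s)}$ differ by a factor of modulus one, so this measure is $\B^{(s)}$. For $s>-\frac12$, Proposition \ref{prop-law} and Theorem \ref{thm-space} identify it with the determinantal probability measure with kernel $K^{(s,\infty)}$. By part (1), $\M^{(s)}$ is carried by $\Omega_\pv$, where $\conf$ is injective with a Borel inverse. Hence $\conf$ is an isomorphism.
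\end{proof}

\end{document}
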